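\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\get}{\mathsf{get}}
\newcommand{\upd}{\mathsf{put}}

\title{The space-time tradeoff of finite closed lenses\\ via information theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chain of $n$ lenses can be run by recomputing its intermediate values or by storing them. Checkpointing interpolates between the two, and with a fixed number $s$ of checkpoints it evaluates about $n^{1+1/s}$ lenses. An optic has more freedom, since its residual need not be a list of intermediate values. We determine what this freedom is worth for closed lenses whose backward maps lie in a finite monoid. Time counts lens evaluations, and computation on stored data is not charged. Space is counted in $w$-bit words, each large enough for a backward value or a monoid element.

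For \emph{every} such monoid, three forward values and $O(w+\log^2 n)$ bits suffice to run the chain in time $O(n\log n)$, and $O(w+\log n)$ bits suffice for time $O(n\log^4 n)$. No invertibility is assumed: the residual records only what a later stretch of the chain would fail to predict. We then find the whole tradeoff. With $s$ words and $s$ forward values, where $s$ exceeds an absolute constant and $w\ge\log^2 n$, the optimal deterministic time for the worst monoid of height at most $h$ is $\Theta(n+n\min\{h,\log n/\log s\})$.
\end{abstract}

\tableofcontents

\section{Introduction}

Lenses and optics \cite{Ril18} describe computations that send a value forward and a response backward, such as backpropagation \cite{CGGWZ22} and value iteration \cite{HS22}. The backward pass needs data from the forward pass, and an implementation has to decide how to get them there. Gavranovi\'c \cite{Gav22} observed that the two standard composition rules decide this in opposite ways. On a chain of length $n$, lens composition recomputes, using constant space and quadratic time. Optic composition stores, using linear space and linear time. He traced the difference to the freedom an optic has in choosing its \emph{residual}, and asked how other tradeoffs can be obtained.

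The familiar answer is checkpointing. With $s$ stored values and $r$ repetitions of each step, Griewank's binomial schedule reverses a chain of length $\binom{s+r}{s}$, and no checkpointing schedule does better \cite{Gri92,GW00}. For fixed $s$ the time is of order $n^{1+1/s}$. A checkpointing schedule, however, only ever stores tuples of intermediate values, whereas the residual of an optic may be any object. Does this additional freedom buy anything?

We answer this for \emph{closed} lenses, which return their backward map as a piece of data. We assume that these maps belong to a finite monoid, so that a composite of many of them takes no more room than one. This is the condition under which a recurrence can be computed by an associative scan \cite{LF80}. In plain terms, we are given $p_1,\dots,p_n$ in a monoid, we can only generate them from left to right, and we want all the values $p_{i+1}\circ\dots\circ p_n(y)$.

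The answer is that the polynomial price of constant memory disappears, for every monoid. A constant number of words gives quasilinear time (Theorem~\ref{thm:short}). If words have at least $\log^2 n$ bits, it gives time $O(n\log n)$ (Theorem~\ref{thm:upper}). Storing and composing intermediate results cannot come close to this (Proposition~\ref{prop:plain}). We prove a matching lower bound for arbitrary residuals, and so obtain the optimal time
\[
  \Theta\Big(n+n\min\Big\{h,\frac{\log n}{\log s}\Big\}\Big)
\]
for $s$ such words and $s$ forward values, once $s$ exceeds an absolute constant (Theorem~\ref{thm:main}). This is a worst case over monoids of \emph{height} at most $h$, where the height is the number of times a composite can successively lose information. Finally, we characterise the categories of definable sets over which the tradeoff vanishes altogether (Corollary~\ref{cor:sop}).

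The closest earlier methods run a computation against its natural direction and store whatever each step erases. Maclaurin, Duvenaud and Adams \cite{MDA15} keep the erased bits. Krylov, Karamzade and Fox \cite{KKF24} recover cotangents in a forward sweep when the backward maps are injective, and keep the erased components for the other layers. Such a record grows with the amount erased along the chain. Our new ingredient is to measure erasure \emph{relative to a lookahead}, which can be recomputed and so need not be stored. For each endpoint of the lookahead, the whole chain before it erases at most one word.

Throughout, time means the number of lens evaluations, as in the theory of checkpointing. The other work done by our algorithms consists mostly of counting preimages under elements of the monoid. This is cheap for some monoids, and we do not claim that it is cheap for all (Remark~\ref{rem:count}).

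\subsection{Acknowledgements.}

We borrow several techniques. The code in Lemma~\ref{lem:code} is a form of the Shannon--Fano--Elias code \cite{CT06}. Proposition~\ref{prop:height} adapts the idea by which Hopcroft and Ullman \cite{HU67} step back through the run of an automaton; see also \cite{DFJL17}. Theorem~\ref{thm:lower} combines a prediction argument in the style of Dwork, Naor and Wee \cite{DNW05} with accounting over many time scales in the style of P\u{a}tra\c{s}cu and Demaine \cite{PD06}. Proposition~\ref{prop:min} uses the union bound over memory states of Borodin and Cook \cite{BC82}.

\subsection{Notation.}

Logarithms are in base $2$ unless a base is shown, and $n\ge2$. Intervals such as $(a,c]$ consist of integers, except in the proof of Lemma~\ref{lem:code}. We write $g\circ f$ for $f$ followed by $g$, and $\ker f=\{(z,z'):f(z)=f(z')\}$. Implied constants are absolute unless we say otherwise.

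\section{Chains of closed lenses}

A lens $(X,Y)\to(X',Y)$ is a pair of maps $\get:X\to X'$ and $\upd:X\times Y\to Y$. Its closed form is the single map $X\to X'\times Y^Y$ sending $x$ to $(\get(x),\upd(x,-))$. Evaluating it once gives the next forward value and the backward map that will be needed later.

\begin{definition}
Let $M$ be a monoid of self-maps of a nonempty finite set $Y$. A \emph{word size} for $M$ is an integer $w\ge1$ with $|Y|,|M|\le2^w$. A \emph{chain over $M$} consists of lenses $(X_{i-1},Y)\to(X_i,Y)$ for $1\le i\le n$, with every $\upd_i(x,-)$ in $M$, together with an input $x_0\in X_0$ and a response $y_n\in Y$. We put
\[
  x_i=\get_i(x_{i-1}),\qquad p_i=\upd_i(x_{i-1},-),\qquad y_{i-1}=p_i(y_i),
\]
and $p_{a,c}=p_{a+1}\circ\dots\circ p_c$, so that $y_a=p_{a,c}(y_c)$ for $a\le c$.
\end{definition}

The forward sets and maps are arbitrary, and every sequence $p_1,\dots,p_n$ in $M$ occurs. We want every $y_i$, because a lens with parameters needs its own response in order to update them.

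\begin{definition}
An \emph{evaluator} with $s$ heads and $S$ bits, for given $n$ and $M$, is a deterministic machine with at most $2^S$ states and $s$ slots. A slot is empty or holds a forward value $x_i$, which the machine cannot inspect. We call this value a \emph{head at position $i$}. Initially there is one head, at $0$.

According to its state, the machine copies or discards a head, emits a pair, halts, or calls a head. A \emph{call at position $i<n$} replaces $x_i$ by $x_{i+1}$ and reveals $p_{i+1}$, and also $y_n$ if $i+1=n$. The next state is any function of the current state and of what was revealed.

On every chain the machine must emit the pairs $(i,y_i)$ for $0\le i\le n$, once each and in any order, and then halt. Its \emph{time} is the worst-case number of calls.
\end{definition}

An evaluator is an optic whose two halves have been written out as programs. What it holds when the response arrives is the residual, and its bits may encode anything. Our lower bounds allow any order of emission. Our algorithms emit from left to right, and hold $x_{i-1}$ when they emit $y_i$ for $i\ge1$.

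To \emph{scan} from $a$ to $j$ is to copy a head at $a$ and call it until it reaches $j$. Since $p_{a,i+1}=p_{a,i}\circ p_{i+1}$, a scan can accumulate the composites between chosen breakpoints, using one word for each.

\subsection{How far does checkpointing go?}

Closed lenses allow a richer kind of checkpoint than ordinary ones: we may store a composite $p_{a,c}$ or a value $y_a$ as well as a head. Call a schedule \emph{plain} if it stores only such objects, and obtains them only by calls, by copying, and by the rules
\[
  p_{a,c}\circ p_{c,e}=p_{a,e},\qquad p_{a,c}(y_c)=y_a .
\]
It must hold $y_i$ in order to emit it. As with ordinary checkpoints \cite{Gri92} and with pointers into a linked list \cite{BP06}, constant space has a polynomial price.

\begin{proposition}\label{prop:plain}
A plain schedule that holds at most $s$ objects at a time makes at least $\frac n4\big((n/2)^{1/s}-2\big)$ calls.
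\end{proposition}

\begin{proof}
Appendix.
\end{proof}

\subsection{What else could we store?}

There is a simple plain schedule with $O(n\log n)$ calls. Given the response at the right end of an interval, scan the interval to find the response at its midpoint. Then treat the left half, and then the right half. At any moment about $\log n$ responses are waiting on a stack.

This stack is redundant. By the time we need a waiting value $y_c$, we know an earlier value $y_a=p_{a,c}(y_c)$. We can also scan beyond $c$ to learn which values are able to arrive there. We now measure how much is left to say about $y_c$.

\section{Information-theoretic interlude: what does a chain forget?}

It is convenient to pad the chain. For $j>n$, let $y_j=y_n$ and let $p_j$ be the constant map with this value. Once $y_n$ is known, scanning the padding needs no calls. Every composite is in $M$ or is constant, so it fits in $w+1$ bits.

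\begin{definition}
For $a\le j$ let $F(a,j)=\{z\in Y:p_{a,j}(z)=y_a\}$. For $0\le a\le c\le n$ and $j\ge c$, the \emph{loss} of $(a,c]$ at the \emph{horizon} $j$ is
\[
  \mu_j(a,c]=\log\frac{|F(a,j)|}{|F(c,j)|}.
\]
We write $\delta(i,j)=\mu_j(i-1,i]$.
\end{definition}

Imagine feeding a uniformly random response into the chain at $j$. The loss is the surprise of seeing the true value at $c$, given that we see the true value at $a$. The randomness is only in this interpretation: the chain itself is arbitrary.

\begin{lemma}[Conservation]\label{lem:conserve}
For each $j$, the loss $\mu_j$ is nonnegative and additive over adjacent intervals. It vanishes if $j>n$, and $\mu_j(0,j]\le w$ if $j\le n$. In particular
\begin{equation}\label{eq:total}
  \sum_{i=1}^{n}\ \sum_{j\ge i}\delta(i,j)\le nw .
\end{equation}
\end{lemma}

\begin{proof}
We have $y_j\in F(c,j)\subseteq F(a,j)\subseteq Y$, and the logarithms telescope. If $j>n$, then $p_{a,j}$ and $p_{c,j}$ are constant, so both sets equal $Y$.
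\end{proof}

\begin{lemma}[Coding]\label{lem:code}
From $p_{a,c}$, $p_{c,j}$ and $y_c$ one can compute $\mu_j(a,c]$ and a self-delimiting \emph{code} of at most $2\mu_j(a,c]+3$ bits. From $p_{a,c}$, $p_{c,j}$, $y_a$ and the code one can recover $y_c$.
\end{lemma}

\begin{proof}
Both sides know $y_a$ and $p_{a,j}$, and hence $F(a,j)$. For $v\in Y$, let $P(v)$ be the fraction of $z\in F(a,j)$ with $p_{c,j}(z)=v$. Then $P(y_c)=2^{-\mu_j(a,c]}$. Cut the real interval $[0,1)$ into half-open pieces of lengths $P(v)$, following a fixed order on $Y$. With $t=\lceil\mu_j(a,c]\rceil$, the piece of $y_c$ contains a number $k/2^t$ with $k$ an integer. Write $t$ in unary with a terminating bit, followed by the $t$ bits of $k$.
\end{proof}

Decoding is a reparameterisation in the sense of \cite{Gav22}: it maps a small residual to the one a checkpointing schedule would have used. It costs a scan to the horizon. With one common horizon, a whole stack of codes has total loss at most $w$, but every decoding may need a long scan. With nearby horizons the scans are short, but every code may fill a word. The next section shows how to have short codes and, on average, short scans.

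\section{Coded residuals}

Fix a base $b$. Put $K=\lceil\log_b n\rceil$ and $L_u=b^u$. The \emph{cells of level $u$}, for $0\le u\le K$, are the intervals $(kL_u,(k+1)L_u]$. Each algorithm begins with a scan from $0$ to $n$. It keeps $y_n$, and it computes and emits $y_0$.

\subsection{Looking ahead until the code is short}

\begin{theorem}\label{thm:short}
Every monoid with word size $w$ has an evaluator with two heads, $O(w+\log n)$ bits and time $O(n\log^4 n)$.
\end{theorem}

\begin{proof}
Take $b=\max\{2,\lceil\log n\rceil\}$, and in this proof intersect all cells with $(0,n]$. For a nonempty cell $Q=(a,c]$, let $j_k$ be the least multiple of $2^k$ that is at least $c$. Let $k(Q)$ be the least $k\ge0$ with $\mu_{j_k}(Q)\le w/K$, and let $j(Q)=j_{k(Q)}$. By Lemma~\ref{lem:conserve}, $k(Q)\le\log n+1$.

We describe a procedure which, given $x_a$, $y_a$ and $y_c$, emits $y_i$ for $i\in Q$ and ends holding $x_c$ and $y_c$. At level $0$ it emits $y_c$ and advances the head. At a higher level it finds $j=j(Q)$ by one scan. Then it does the following for each cell $(a',c']\subseteq Q$ of the level below, from left to right.
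\begin{enumerate}
\item Scan from $a'$ to $j$. Compute $y_{c'}=p_{c',c}(y_c)$, and replace $y_c$ by its code for the interval $(c',c]$ and the horizon $j$.
\item Run the procedure on $(a',c']$.
\item Scan from $c'$ to $j$ and decode $y_c$.
\end{enumerate}

A suspended invocation keeps only $k(Q)$ and one code, since its cell is determined by the level and the current position. As $\mu_j(c',c]\le\mu_j(Q)\le w/K$, this takes $2w/K+O(\log b)$ bits. At most $K$ invocations are suspended, and $K\log b=O(\log n)$. This proves the space bound.

For the time, fix a level. At any one horizon, at most $K$ cells of this level have loss above $w/K$, by Lemma~\ref{lem:conserve}. A cell with $k(Q)=k\ge1$ has such a loss at a positive multiple of $2^{k-1}$ that is at most $n$. So there are at most $nK/2^{k-1}$ such cells, and each has $j(Q)-c<2^k$. Summing over $k$, the distances $j(Q)-a$ add up to $O(nK\log n)$ over the level. Each cell causes $O(b)$ scans of at most this length. The total is $O(bK^2n\log n)=O(n\log^4 n)$.
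\end{proof}

This already removes the polynomial price. It is wasteful, though. A single step with large loss at a distant horizon forces long scans for every cell that contains it.

\subsection{Cutting where the information runs out}

To reach the optimal time we keep each horizon at the scale of its cell, and shorten the \emph{interval} when its code would be too long. Each such cut is paid for out of the sum in \eqref{eq:total}.

\begin{theorem}\label{thm:upper}
For every integer $b\ge3$, every monoid with word size $w$ has an evaluator with three heads, $O(b(w+\log^2 n))$ bits and time $O(n\lceil\log_b n\rceil)$.
\end{theorem}

We may assume $b\le\max\{3,n\}$. Set the \emph{budget} to $\theta=\lceil bw/K\rceil$. The \emph{permitted horizons} of a level-$u$ cell with right end $q$ are the $L_u$ integers in $[q+L_u,q+2L_u)$. If $i$ lies in the cell and $j$ is permitted, then
\begin{equation}\label{eq:scale}
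  L_u\le j-i<3L_u\le L_{u+1}.
\end{equation}

\begin{definition}
A \emph{record of level $u$} consists of a nonempty interval $(a,c]\subseteq(0,n]$ inside a level-$u$ cell, a permitted horizon $j$ of that cell, and the code of $y_c$ for this interval and horizon. Its loss is $\mu_j(a,c]$.
\end{definition}

The evaluator holds $x_a$, $y_a$ and a stack of records. Read from the top, their intervals partition $(a,n]$ from left to right. Initially $a=0$ and there is one record, of level $K$, with interval $(0,n]$ and horizon $2L_K$. Its loss is zero. While the stack is nonempty, the evaluator performs the following \emph{round}.

\begin{enumerate}
\item Pop the top record, say of level $u$, with interval $(a,c]$ and horizon $j$. Scan from $a$ to $j$ and decode $y_c$.
\item If $c=a+1$, emit $y_c$, advance the head, and end the round.
\item Otherwise $u\ge1$. Let $I_1,\dots,I_k$, with $k\le b$, be the nonempty intersections of $(a,c]$ with cells of level $u-1$. For each $t$, choose a permitted horizon $j_t$ of the cell of $I_t$ that minimises the loss of $I_t$. Give each $i\in I_t$ the \emph{weight} $\delta(i,j_t)$.
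\item Find the largest $e\in[a,c]$ such that $(a,e]$ has total weight at most $\theta$. If $e<c$, call the round an \emph{overflow of level $u$}.
\item Push the following records, leftmost on top, omitting empty intervals:
\begin{itemize}
\item each $I_t\cap(a,e]$, with level $u-1$ and horizon $j_t$;
\item in an overflow, $(e,e+1]$ and $(e+1,c]$, with level $u$ and horizon $j$.
\end{itemize}
\end{enumerate}

Every record pushed is shorter than the one popped, or has a lower level, so the process ends. By Lemma~\ref{lem:code} it emits the correct values. It remains to count its resources.

\begin{lemma}\label{lem:round}
A round of level $u$ needs $O(\min\{n,L_u\})$ calls, three heads, and $O(b(w+\log n))$ bits outside the stack.
\end{lemma}

\begin{proof}
A scan from $a$ to $j$ makes at most $\min\{n,3L_u\}$ calls. It can record the composite of each $I_t$. Applying these composites to $y_c$, from right to left, gives the responses at all their endpoints.

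For step 3, a second head moves through the left ends of the $I_t$. From each, a third head scans to the last permitted horizon, keeping the running composite and the best horizon so far. These scans make at most $3kL_{u-1}$ calls. We have $kL_{u-1}\le\min\{L_u,2n\}$, because the $k$ cells meet $(0,n]$ and $L_{u-1}<n$.

The losses of the $I_t$ show whether there is an overflow and, if so, which $I_t$ contains $e+1$. We find $e$ by bisecting this $I_t$. We maintain an interval $(l,r]$ containing $e+1$, a head at $l$, the value $y_r$ and the composite $p_{r,j_t}$. For the midpoint $m$, a scan from $l$ to $r$ gives $p_{m,r}$. From it we get $y_m$ and $p_{m,j_t}$, hence $|F(m,j_t)|$, and hence the weight of $(a,m]$. We then replace $l$ or $r$ by $m$. Each probe costs $O(r-l)$ calls, so the whole search costs $O(L_{u-1})$. It also gives $y_{e+1}$ and $y_e$.

The new codes are obtained by repeating the earlier scans with the new endpoints. Throughout we keep $O(b)$ positions, responses, composites and sizes of sets $F$. Comparing a weight with $\theta$ is an exact comparison of integers with $O(bw)$ bits.
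\end{proof}

\begin{lemma}\label{lem:stack}
The stack always occupies $O(b(w+\log^2 n))$ bits.
\end{lemma}

\begin{proof}
Levels never decrease from the top of the stack to the bottom. So when a round of level $u+1$ pushes records of level $u$, no others of level $u$ are present. It pushes at most $b$ of them, with total loss at most $\theta$.

Until they are all gone, the records of level $u$ change only by removal and by overflow. An overflow replaces one record by at most two, on disjoint subintervals and with the same horizon, so the total loss does not grow. The upper of these has length one, and is removed before any other record of level $u$ is touched. Thus every level has at most $b+1$ records, with total loss at most $\theta$. The same holds at level $K$, which starts with one record of loss zero.

By Lemma~\ref{lem:code}, the stack takes at most $(K+1)(2\theta+O(b\log n))$ bits. This is $O(bw+b\log^2 n)$.
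\end{proof}

The next lemma is the heart of the argument. Different levels use horizons at different distances, so they draw on disjoint parts of the sum in \eqref{eq:total}.

\begin{lemma}\label{lem:overflow}
If $V_u$ is the number of overflows of level $u$, then $\sum_{u=1}^K V_uL_u\le nK$.
\end{lemma}

\begin{proof}
Fix $u\ge1$. For an interval $I$ inside a level-$u$ cell, let $\Phi(I)$ be the total weight that step 3 would give it. That is, split $I$ along the cells of level $u-1$ and add up the least permitted losses of the parts. Put $\Phi(\emptyset)=0$.

In an overflow on $(a,c]$, the interval $(a,e+1]$ has weight above $\theta$. The horizons $j_t$ are still permitted for the parts of $(e+1,c]$. Therefore
\[
  \Phi((e+1,c])<\Phi((a,c])-\theta .
\]
The other new record of level $u$ has length one and cannot overflow.

Call a record \emph{fresh} if it is the initial record or was pushed by a round of higher level. We have shown that a fresh level-$u$ record on $I$ leads to at most $\Phi(I)/\theta$ overflows of level $u$. Fresh records of level $u$ have disjoint intervals, since the level of the record containing a given index never increases.

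Now bound each minimum in $\Phi$ by the average over the $L_{u-1}$ permitted horizons. By \eqref{eq:scale},
\[
  \theta V_u\le\frac1{L_{u-1}}\sum_{L_{u-1}\le j-i<L_u}\delta(i,j).
\]
Multiply by $L_u/\theta$ and sum over $u$. By \eqref{eq:total}, the result is at most $bnw/\theta\le nK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The space bound follows from Lemmas~\ref{lem:round} and~\ref{lem:stack}.

By induction on the rounds, the right end of a level-$u$ record is a multiple of $L_u$, or $n$, or one of the points $e,e+1$ of an overflow of level at least $u$. Fresh records of level $u$ have distinct right ends, and at most $2V_u$ records of level $u$ are not fresh (with $V_0=0$). So the number of rounds of level $u$ is at most
\[
  \lceil n/L_u\rceil+4\sum_{v\ge u}V_v .
\]
We have $\lceil n/L_u\rceil\min\{n,L_u\}\le2n$ and $\sum_{u\le v}L_u\le2L_v$. By Lemmas~\ref{lem:round} and~\ref{lem:overflow}, the number of calls is
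\[
  O\Big(n(K+1)+\sum_vV_vL_v\Big)=O(nK).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:count}
Besides composition, application and integer arithmetic, both algorithms use one operation on $M$: given $p,q,y,v$, count the $z$ with $p(q(z))=y$ and $q(z)\le v$. A loss or a code takes $O(1)$ such counts, and a decoding takes $O(w)$ by binary search. If these operations take time polynomial in $w$, the total running time is within a factor polynomial in $b$, $w$ and $\log n$ of our bounds on calls.

For example, let $Y=\{0,\dots,m-1\}^d$ in lexicographic order. Let $M$ act on each coordinate by the saturating additions $y\mapsto\min(\alpha,\max(\beta,y+\gamma))$, which include the Bellman updates of deterministic stopping problems. Here $w=O(d\log m)$. Preimages are boxes, so each count is a sum of $O(d)$ products of interval lengths.

The theorems matter most in such cases, where a map is not much larger than a value. If one word can already hold $\log n$ responses, there is no need to compress the stack.
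\end{remark}

\subsection{When can we store nothing?}

Sometimes we can afford to look ahead until no code is needed at all.

\begin{definition}
The \emph{height} of $M$ is the largest $h$ for which there are $g_1,\dots,g_h\in M$ with
\[
  \ker\mathrm{id}\subsetneq\ker g_1\subsetneq\ker(g_2\circ g_1)\subsetneq\dots\subsetneq\ker(g_h\circ\dots\circ g_1).
\]
\end{definition}

A permutation group has height $0$, and the $d\times d$ matrices over a finite field have height $d$. The monoid of Remark~\ref{rem:count} has height at least $m-1$, so height can be exponential in word size.

\begin{proposition}\label{prop:height}
A monoid with word size $w$ and height $h$ has an evaluator with three heads, $O(w+\log n)$ bits and time at most $(h+2)n$.
\end{proposition}

\begin{proof}
Suppose we hold $x_{i-1}$ and $y_{i-1}$. Obtain $x_i$ and $p_i$ by one call on a copy. Scan from $i$ to the first $j\ge i$ such that $j=n$ or $\ker p_{i,j}=\ker p_{i-1,j}$. In the first case $y_i=p_{i,n}(y_n)$. In the second, take any $z$ with $p_{i-1,j}(z)=y_{i-1}$. Then $(z,y_j)$ lies in both kernels, so $p_{i,j}(z)=y_i$.

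The scan for $i$ makes a call at $j$ only if $\ker p_{i,j}\subsetneq\ker p_{i-1,j}$. For fixed $j$ this holds for at most $h$ values of $i$. So the scans cost at most $hn$ calls, and the remaining calls number $2n$.
\end{proof}

\section{Can any residual do better?}

In the worst case, no residual improves on the better of Theorem~\ref{thm:upper} and Proposition~\ref{prop:height} by more than a constant factor. The hard chain has several coordinates, each overwritten at its own time scale.

\begin{theorem}\label{thm:lower}
Let $s\ge2$, $w\ge\log n$ and $h\ge0$ be integers. There is a monoid with word size $w$ and height at most $h$ for which every evaluator with $s$ heads and $sw$ bits has time $\Omega(n+n\min\{h,\log n/\log s\})$.
\end{theorem}

\begin{proof}
Put $A=40s$, $\beta=A+1$ and $K=\min\{h,\lfloor\log_\beta(n/4)\rfloor\}$. Whenever $|Y|\ge2$, it takes $n$ calls to learn $y_n$. If $K\le0$, the trivial monoid on two points therefore suffices. For $K\ge1$ we prove a lower bound of $Kn/32$, which implies the theorem.

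\emph{The chains.} Let $v=\lfloor w/K\rfloor-1$. Since $K\le w/2$, we have $v\ge1$ and $w\le3vK$. Let $Y=(\{0,1\}^v)^K$. Let $M$ consist of the maps that overwrite some coordinates by constants and preserve the others. Then $|M|=(2^v+1)^K\le2^w$. A kernel is determined by the set of overwritten coordinates, so the height is $K$.

For $1\le\ell\le K$ put $D_\ell=\beta^{\ell-1}$. Let $N\ge n/2$ be the largest multiple of $D_K$ that is at most $n$. Divide the positions $[0,N)$ into consecutive \emph{blocks of level $\ell$}, each of length $D_\ell$. Give every block a $v$-bit \emph{label}.

The map revealed by a call at $i$ overwrites coordinate $\ell$ exactly when $i$ is the last position of a level-$\ell$ block, and it writes the label of that block. Fix $y_n$. Then for $i<N$, the value $y_i$ lists the labels of the $K$ blocks containing $i$.

\emph{Few labels are remembered.} A \emph{configuration} is a state together with the positions of the heads. There are at most $2^{sw}(n+2)^s\le2^{3sw}\le2^{9sKv}$ configurations. Call a label \emph{pending} at some moment if, from then on, a position of its block is emitted before any call reveals that label.

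The labelling can be reconstructed from the configuration at any moment and a list of the labels that are not pending then. To do so, simulate the evaluator. When a call reveals labels not yet known, take them from the list. When an emission displays labels not yet known, read them off; these are exactly the pending ones. At the end, take any remaining labels from the list.

If there are $m$ blocks, it follows that at most $2^{9sKv}2^{v(m-9sK-1)}<2^{vm}$ labellings have a moment with more than $9sK$ pending labels. Fix a labelling with no such moment.

Call a block \emph{prepared} if its label is pending or it contains a head. At most $10sK$ blocks are prepared at any moment. Suppose $B$ is unprepared at some moment and one of its positions is emitted later. Its label must be revealed before the first such emission, by a head that comes from the left of $B$. So in that period there is a call at every position of $B$.

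\emph{Windows.} Number the emissions of the positions in $[0,N)$ in order of time. Let $\tau_t$ be the moment just after the $t$-th of them, with $\tau_0$ the start. Put $W_\ell=AD_\ell$, and note that $W_\ell<\beta^K\le N/2$. For $0\le t<N/2$, the period from $\tau_t$ to $\tau_{t+W_\ell}$ is a \emph{window of level $\ell$}. It contains emissions from at least $A$ blocks of level $\ell$.

Call the window \emph{good} if at most $A/2=20s$ blocks of level $\ell$ are prepared at $\tau_t$. For each $t$, the windows of at least half the levels are good. So if $g_\ell$ counts the good windows of level $\ell$, then
\[
  \sum_\ell g_\ell\ge KN/4 .
\]
By choosing a residue class of $t$ modulo $W_\ell$, select at least $g_\ell/W_\ell$ disjoint good windows of level $\ell$.

In each selected window $\omega$, select $A/2$ blocks $B$ of its level that are unprepared at its start and have an emission in it. For each pair $(\omega,B)$, choose one call at every position of $B$, made in $\omega$ before the first emission from $B$ in $\omega$. Call these $D_\ell$ calls a \emph{crossing}. Crossings of the same level are disjoint.

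\emph{Different levels share few calls.} Fix a crossing $(\omega,B)$ of level $\ell$, and let $E$ be the first emission from $B$ in $\omega$. Suppose it shares a call with a crossing $(\omega',B')$ of level $\ell'<\ell$. Then $B'\subseteq B$. The shared call lies in $\omega'$ and precedes $E$. It also precedes an emission from $B'$ in $\omega'$, and that emission cannot be earlier than $E$. Hence $E$ lies in $\omega'$.

This determines $\omega'$ for each $\ell'$. So the number of calls shared with lower levels is at most
\[
  \frac A2\sum_{\ell'<\ell}D_{\ell'}\le\frac A2\cdot\frac{D_\ell}{\beta-1}=\frac{D_\ell}2 .
\]
Counting each call only in the lowest crossing that contains it, the time is at least
\[
  \sum_\ell\frac{g_\ell}{W_\ell}\cdot\frac A2\cdot\frac{D_\ell}2=\frac14\sum_\ell g_\ell\ge\frac{KN}{16}\ge\frac{Kn}{32}.\qedhere
\]
\end{proof}

We can now state the whole tradeoff. For each monoid with word size $w$ and height at most $h$, take the least time of an evaluator with $s$ heads and $sw$ bits. Let $T(n,s,w,h)$ be the largest of these times.

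\begin{theorem}\label{thm:main}
There is an absolute constant $s_0$ such that, for all integers $n\ge2$, $s\ge s_0$, $w\ge\log^2 n$ and $h\ge0$,
\[
  T(n,s,w,h)=\Theta\Big(n+n\min\Big\{h,\frac{\log n}{\log s}\Big\}\Big).
\]
The upper bound needs only three heads.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. When $w\ge\log^2 n$, the evaluator of Theorem~\ref{thm:upper} uses at most $Cbw$ bits for an absolute constant $C$. Take $b=\lfloor s/C\rfloor$. If $s_0$ is large enough, then $b\ge\max\{3,\sqrt s\}$, and the evaluator of Proposition~\ref{prop:height} also fits in $sw$ bits. Use the faster of the two.
\end{proof}

\begin{remark}
For fixed $\varepsilon>0$ and $s\ge(\log n)^{1+\varepsilon}$, binomial checkpointing already takes time $O_\varepsilon(n+n\log n/\log s)$. In that range, and with no bound on height, Theorem~\ref{thm:main} shows that checkpointing is optimal up to a constant factor. Coded residuals extend the same formula down to constant $s$.
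\end{remark}

\subsection{Which bases have a tradeoff?}

Lenses are defined over a base category, so it is natural to ask which bases force superlinear time. Height grows in the hard chains above because the number of coordinates grows. One ordered coordinate is nearly as hard.

\begin{proposition}\label{prop:min}
Let $M$ consist of the maps $\min(a,-)$ on $Y=\{1,\dots,2n+1\}$, for $a\in Y$. Every evaluator for $M$ with $s$ heads and $S$ bits has time $\Omega(n\log n/\log\sigma)$, where $\sigma=S+s\log(n+2)$.
\end{proposition}

\begin{proof}
Appendix.
\end{proof}

For a large class of bases, order is the only obstruction. The definable sets and maps of a first-order structure $\mathfrak A$ form a cartesian category. A \emph{definable family} is a definable map $P\times Y'\to Y'$, viewed as a family of self-maps of $Y'$. Take any set of its maps that is closed under composition and preserves a nonempty finite set $Y\subseteq Y'$. Their restrictions to $Y$, together with the identity, form a monoid, and we say that the family \emph{hosts} this monoid.

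The structure has the \emph{strict order property} if some definable partial order on tuples has arbitrarily long finite chains \cite{She90}. Ordered fields have it. Stable structures, such as algebraically closed fields, do not.

\begin{corollary}\label{cor:sop}
Let $\mathfrak A$ be a first-order structure.
\begin{enumerate}
\item If $\mathfrak A$ lacks the strict order property, then every definable family has a constant $C$ such that each monoid it hosts can be evaluated with three heads, $O(w+\log n)$ bits and time $Cn$.
\item Otherwise, some definable family hosts, for every $n$, a monoid with word size $O(\log n)$ that needs time $\Omega_c(n\log n/\log\log n)$ when heads and bits are bounded by $(\log n)^c$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), strict inclusion of kernels is a definable strict partial order on $P$, so its chains have bounded length. Let $g_1,\dots,g_h$ witness the height of a hosted monoid, and lift them to the set of maps that defines it. The successive composites of the lifts belong to the family. Their kernels increase, and do so strictly because this already holds on $Y$. So $h$ is bounded in terms of the family, and Proposition~\ref{prop:height} applies.

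For (2), let $\le$ be a definable partial order with arbitrarily long chains. Put $f_a(y)=a$ if $a\le y$, and $f_a(y)=y$ otherwise. If $a\le a'$, then $f_a\circ f_{a'}=f_{a'}\circ f_a=f_a$. The maps indexed by a chain of $2n+1$ elements are therefore closed under composition. On that chain they restrict to the monoid of Proposition~\ref{prop:min}.
\end{proof}

Two questions remain open. For $\log n\le w<\log^2 n$ and a large constant number of words, we know the optimal worst-case time only to lie between $\Omega(n\log n)$ and $O(n\log^4 n)$. We also do not know for which monoids the counting in Remark~\ref{rem:count} can be replaced by something efficient.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Say that each of the objects $x_a$, $p_{a,c}$ and $y_a$ \emph{sits at} $a$. Suppose the schedule makes $T$ calls. Put $r=\lfloor2T/n\rfloor$ and $D=2r+2$. Call a position in $[0,n)$ \emph{light} if at most $r$ calls are made at it. At least $n/2$ positions are light. A \emph{stretch of size $m$} is an interval $[l,l']$ with light endpoints that contains exactly $m$ light positions.

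We claim that every stretch of size $D^k$ has a position at whose emission at least $k+1$ objects sit in the stretch. For $k=0$, the emitted value is such an object.

For $k\ge1$, take $D$ disjoint stretches of size $D^{k-1}$ inside $[l,l']$. By induction each has an emission at which $k$ objects sit in it. Name the stretches $P_1,\dots,P_D$ so that these emissions occur at times $t_1<\dots<t_D$. If the claim fails, then for each $m$, no object sits in $[l,l']\setminus P_m$ at time $t_m$.

Let $i\in P_{m+1}$ be the position emitted at time $t_{m+1}$. The value $y_i$ is assembled from consecutive pieces, each held at time $t_m$ or revealed afterwards. No piece held at time $t_m$ sits at $i$, so there is a call at $i$ between $t_m$ and $t_{m+1}$. There are two cases.
\begin{itemize}
\item If $i$ is to the left of $P_m$, there is no head in $[l,i]$ at time $t_m$. Bringing a head to $i$ requires a call at $l$.
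\item If $i$ is to the right of $P_m$, no piece held at time $t_m$ sits in $[i,l']$. So there are calls at all of $i,\dots,l'$.
\end{itemize}
Thus at least $D-1=2r+1$ calls are made at the light positions $l$ and $l'$. This contradiction proves the claim.

With only $s$ objects there can be no stretch of size $D^s$. Hence $n/2<D^s\le(4T/n+2)^s$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
There are at most $2^\sigma$ configurations. Put
\[
  k=\lceil2(\sigma+\log n+5)\log n\rceil,\qquad\beta=2(k+s),\qquad K=\lfloor\log_\beta n\rfloor .
\]
Then $\beta=O(\sigma^2)$. Since $n$ calls are always needed, it suffices to prove a bound of $Kn/16$ when $K\ge1$.

Let $N\ge n/2$ be the largest multiple of $\beta^{K-1}$ that is at most $n$. Divide $[0,N)$ into blocks of lengths $1,\beta,\dots,\beta^{K-1}$, as in Theorem~\ref{thm:lower}. Adding $[0,N)$ as a root gives a tree in which every internal node has at least $\beta$ children. There are at most $2n$ blocks. Number them from $1$ in order of their first positions, putting larger blocks first in a tie.

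\emph{Flag} each block independently with probability $\varepsilon=1/(2K)$; the root is never flagged. The call at $i$ reveals $\min(a,-)$, where $a$ is the least number of a flagged block ending at $i$, or $2n+1$ if there is none. Let $y_n=2n+1$. Then $y_i$ is the least number of a flagged block ending at or after $i$, if there is one.

Call a node \emph{live} if neither it nor any ancestor is flagged. If $B'$ is a child of a live node and $i\in B'$, then $y_i$ equals the number of $B'$ if and only if $B'$ is flagged.

Let $\tau_B$ be the moment just before the first emission from the node $B$. Call a child $B'$ of $B$ \emph{guessed} if there is no call at its last position between $\tau_B$ and $\tau_{B'}$. We bound the probability that $B$ is live and has at least $k$ guessed children.

Fix all flags except those of the children of $B$, in such a way that $B$ is live. Run the evaluator from a fixed configuration. Expose the flag of a child at the first call at its last position or the first emission from it, whichever comes first. In the second case, the emitted value predicts a flag that has not been exposed, and is correct with conditional probability at most $1-\varepsilon$. So the probability that at least $k$ predictions are made, and the first $k$ are correct, is at most $(1-\varepsilon)^k$. In the actual run from $\tau_B$ all predictions are correct, and every guessed child gives one.

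Now $\varepsilon k\ge\sigma+\log n+5$. By a union bound over configurations and nodes, some live node has $k$ guessed children with probability at most
\[
  3n\,2^\sigma(1-\varepsilon)^k\le3/32<1/8 .
\]
Let $Z\le N$ count the positions of $[0,N)$ that lie in no flagged block. Its expectation is $N(1-\varepsilon)^K\ge N/2$. So there is a choice of flags with $Z\ge N/4$ for which every live node has fewer than $k$ guessed children. Fix it.

For each live internal node $B$, at least half of its children $B'$ are not guessed and contain no head at $\tau_B$. Each such child receives a call at every one of its positions between $\tau_B$ and $\tau_{B'}$. Along any branch of the tree these periods are disjoint, so no call is counted twice. At each of the $K$ internal depths, the live nodes cover at least $Z$ positions. The time is therefore at least $KZ/2\ge Kn/16$.
\end{proof}

\end{document}
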